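\documentclass[runningheads]{llncs}
\usepackage{amsmath,amssymb}

\newtheorem{assumption}{Assumption}
\newcommand{\CMP}{\mathfrak{S}}
\newcommand{\StS}{\mathcal{S}}
\newcommand{\IS}{\mathcal{U}}
\newcommand{\LDBA}{\mathcal{A}}
\newcommand{\Cont}{\mathcal{C}}
\newcommand{\Acc}{\mathsf{Acc}}
\newcommand{\Lab}{\mathsf{L}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}

\begin{document}
\title{From B\"uchi Conditions to Reachability in Continuous-Space Systems via Coin Tossing}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{From B\"uchi Conditions to Reachability via Coin Tossing}
\institute{}
\maketitle

\begin{abstract}
This paper gives a short proof of the convergence theorem of Kazemi and Soudjani for controlled Markov processes on Borel spaces. The theorem compares the probability of visiting a set infinitely often with the probability of reaching a sink that is entered with probability $1-\zeta$ at each visit. It bounds their difference linearly in $1-\zeta$. We draw the whole path first and toss the coins that lead to the sink afterwards. The theorem is then a union bound, and it holds for every history-dependent policy. We also treat the accompanying bounds for linear temporal logic. We prove the upper bound without stochastic games, determinisation or end components. The lower bound is false as stated, and we give a counterexample and a corrected version.
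\end{abstract}

\section{Introduction}

\textbf{Motivations.}
Reinforcement learning (RL) optimises rewards, whereas a specification in linear temporal logic (LTL) leads to a B\"uchi condition: a set of accepting states has to be visited infinitely often. One way to connect the two is to let every accepting visit end in a rewarding sink with a small probability $1-\zeta$. Kazemi and Soudjani~\cite{KS} showed that this reduction has an error of order $1-\zeta$ on general state spaces, provided that failing paths make boundedly many accepting visits on average. We look for the most direct reason why this is true.

\smallskip
\noindent\textbf{Related Works.}
The reduction is due to Hahn et al.~\cite{H19}. Their Lemma~2 bounds the error for positional policies on finite Markov decision processes (MDPs), using bottom strongly connected components and the inequality $1-\zeta^n\le n(1-\zeta)$. The work~\cite{Boz} analyses a related reward with two discount factors on finite MDPs, using stopping times and Jensen's inequality. The work~\cite{KS} removes the finiteness requirement. It partitions the paths of both processes by their number of accepting visits and compares the two resulting series term by term.

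The work~\cite{Hrew} identifies the reachability probability, up to scaling, with a reward that is discounted only at accepting visits. Voloshin, Verma and Yue~\cite[Lemma~4.1]{Vol} study this reward without any graph theory. They sum a geometric series along each path and use convexity of a moment generating function, which gives the factor $\log(1/\zeta)$ in place of $1-\zeta$. The proofs in~\cite{KS} and~\cite{Vol} are the simplest we know of and the closest to ours.

LTL is reduced to a B\"uchi condition by limit-deterministic B\"uchi automata (LDBA)~\cite{CY,H15}. The correctness of this step is established in~\cite{H15} for finite MDPs, through deterministic Rabin automata and end components; see also~\cite{GFM}. The proof of the LTL bounds in~\cite{KS} appeals to this product construction and to a lemma resting on stochastic games with limsup payoff.

\smallskip
\noindent\textbf{Main Contributions.}
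We prove the convergence theorem of~\cite{KS} (Theorems~1 and~2 and Corollary~1 there) by one coupling and one union bound. The proof never computes the reachability probability, so it needs no partition by visit count, no series and no convexity. It covers all policies. Killing a process by independent coins is a standard device, and the learning algorithm in the appendix of~\cite{KS} tosses such coins to simulate the sink. Our point is that this simulation, read with the path held fixed, already proves the theorem.

We then turn to the LTL bounds of~\cite[Theorem~3]{KS}. We derive the upper bound from the fact that the automaton can always postpone its guess. The lower bound cannot be proved in its stated generality, because it is false. We prove it when the automaton for the negated specification is deterministic, and we give a replacement that holds for every specification.

\smallskip
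\noindent\textbf{Organisation.}
Section~\ref{sec:prel} fixes the model, the automata and the problem. Section~\ref{sec:aug} states the results for the augmented process and for the product process. All proofs of the theorems and lemmas are in the appendix. The convergence theorem needs only Sections~\ref{sec:cmp} and~\ref{sec:augcmp} and the first two of these proofs.

\section{Preliminaries and Problem Statement}
\label{sec:prel}

\subsection{Controlled Markov Processes}
\label{sec:cmp}
A \emph{controlled Markov process} (CMP) $\CMP=(\StS,\IS,\{\IS(s)\mid s\in\StS\},T)$ has Borel spaces $\StS$ of states and $\IS$ of inputs, non-empty sets $\IS(s)$ of valid inputs whose graph is Borel, and a Borel stochastic kernel $T(\cdot\mid s,u)$ on $\StS$.

A \emph{policy} $\rho=(\rho_0,\rho_1,\ldots)$ draws the input $u_n\in\IS(s_n)$ from a universally measurable kernel $\rho_n(\cdot\mid s_0,u_0,\ldots,s_n)$. It is \emph{positional} if all $\rho_n$ equal one kernel that depends only on the current state. A policy and an initial state $s$ determine a probability measure $P_s^\rho$ on paths $w=(s_0,u_0,s_1,u_1,\ldots)$, with expectation $\E_s^\rho$~\cite{BS}. For a Borel set $B$ of states, $\lozenge B$ means that $B$ is visited and $\square\lozenge B$ means that it is visited infinitely often.

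\subsection{Limit-Deterministic B\"uchi Automata}
\label{sec:ldba}
Let $\Sigma=2^{\mathsf{AP}}$ for a finite set $\mathsf{AP}$ of atomic propositions, and let $\Lab:\StS\to\Sigma$ be a measurable labelling. For an LTL formula $\psi$, the event $\CMP\models\psi$ is that the word $\Lab(s_0)\Lab(s_1)\cdots$ satisfies $\psi$ in the usual semantics.

An LDBA has a finite state set $Q=Q_N\sqcup Q_D$, an initial state $q_0$, and one successor for each state and letter. States in $Q_N$ may also have $\epsilon$-transitions, which we call \emph{jumps}. No transition leaves $Q_D$, and some transitions inside $Q_D$ are \emph{accepting}. A run is accepting if it takes infinitely many of them.

The translation used in~\cite{KS} is that of~\cite{H15}. We recall it in the form of~\cite[Section~3.2]{GFM}, writing the jump as a separate $\epsilon$-transition.

\begin{definition}
\label{def:ldba}
Take a nondeterministic B\"uchi automaton for $\psi$ with states $V$, initial state $v_0$, transitions $\Delta$ and accepting transitions $\Gamma\subseteq\Delta$. For $R\subseteq V$ and $a\in\Sigma$, let $\Delta(R,a)$ and $\Gamma(R,a)$ be the corresponding sets of successors. Put $Q_N=2^V$, $q_0=\{v_0\}$ and $Q_D=\{(R,C)\mid C\subseteq R\subseteq V\}$.
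\begin{itemize}
\item From $X\in Q_N$, the letter $a$ leads to $\Delta(X,a)$. There is a jump to $(R,\emptyset)$ for every non-empty $R\subseteq X$.
\item From $(R,C)\in Q_D$ on the letter $a$, compute
\begin{equation}
\label{eq:update}
R'=\Delta(R,a),\qquad C'=\Delta(C,a)\cup\Gamma(R,a).
\end{equation}
If $C'=R'\neq\emptyset$, the transition is accepting and leads to $(R',\emptyset)$. Otherwise it is not accepting and leads to $(R',C')$.
\end{itemize}
\end{definition}

This LDBA accepts exactly the words that satisfy $\psi$ (\cite{H15}; see~\cite[Theorem~1]{GFM}). We quote only this statement about words, and none of the probabilistic properties of the automaton. Below, $\LDBA_\psi$ is either this LDBA or a deterministic B\"uchi automaton for $\psi$, when one exists.

\subsection{Problem Statement}
\begin{problem}
Given a CMP, bound the probability of a B\"uchi condition or of an LTL formula in terms of reachability probabilities, both for a fixed policy and after optimising over policies.
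\end{problem}

\section{Augmented CMP with Reachability Specification}
\label{sec:aug}

\subsection{The Augmented CMP}
\label{sec:augcmp}
Fix a Borel set $B\subseteq\StS$, an initial state $s\in\StS$ and $\zeta\in(0,1)$. The \emph{augmented CMP} $\CMP_\zeta$ has one more state $\phi$, which is absorbing. From a state $x\in\StS$ under the input $u$, it moves to $\phi$ with probability $(1-\zeta)\one_B(x)$. Otherwise it draws the next state from $T(\cdot\mid x,u)$.

A policy on $\CMP_\zeta$ restricts to a policy on $\CMP$, and every policy on $\CMP$ has an extension to $\CMP_\zeta$. Positional policies correspond to positional policies. The probability of reaching $\phi$ depends only on the restriction, so we use the same letter for both policies.

Let $N\in\mathbb N\cup\{\infty\}$ be the number of times $n$ with $s_n\in B$ on a path of $\CMP$. As in~\cite{KS}, write $\E_s^\rho(\tau_B):=\E_s^\rho[N\mid N<\infty]$. We take this to be zero if $N=\infty$ almost surely.

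\begin{assumption}
\label{ass}
The quantity $\tau_B^\ast:=\sup_\rho\E_s^\rho(\tau_B)$ is finite.
\end{assumption}

The bound for a single policy does not need this assumption.

\begin{theorem}
\label{thm:policy}
For every CMP $\CMP$ and every policy $\rho$,
\begin{equation}
\label{eq:main}
0\le P_s^\rho(\CMP_\zeta\models\lozenge\phi)-P_s^\rho(\CMP\models\square\lozenge B)
\le(1-\zeta)\,\E_s^\rho\big[N\one_{\{N<\infty\}}\big].
\end{equation}
\end{theorem}

The last expectation, with $\infty\cdot0=0$, equals $P_s^\rho(N<\infty)\,\E_s^\rho(\tau_B)$ and so is at most $\E_s^\rho(\tau_B)$. Hence~\eqref{eq:main} contains~\cite[Theorem~1]{KS}, in both directions of the correspondence between policies. The idea is that a path with $N$ accepting visits has $N$ chances to enter the sink. Infinitely many chances succeed almost surely, and finitely many succeed with probability at most $(1-\zeta)N$.

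Optimising over policies gives Theorem~2 and Corollary~1 of~\cite{KS}.

\begin{theorem}
\label{thm:optimal}
Let all suprema, including the one defining $\tau_B^\ast$, range over the same non-empty class of policies. Under Assumption~\ref{ass},
\begin{equation}
0\le\sup_\rho P_s^\rho(\CMP_\zeta\models\lozenge\phi)-\sup_\rho P_s^\rho(\CMP\models\square\lozenge B)\le(1-\zeta)\tau_B^\ast.
\end{equation}
In particular, as $\zeta\uparrow1$ the optimal reachability probability tends from above to the optimal B\"uchi probability, with an error at most linear in $1-\zeta$.
\end{theorem}

\begin{remark}
The union bound is the probabilistic form of the inequality $1-\zeta^n\le n(1-\zeta)$ used in~\cite{H19,KS}. The distinction between $N=\infty$ and $N<\infty$ also appears in~\cite{Boz,KS,Vol}. The simplification comes from placing both processes on one probability space. No identity between two path measures is then needed for each visit count, and there is nothing to sum afterwards.
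\end{remark}

\subsection{The Product CMP}
The \emph{product} $\CMP^\otimes_\psi$ of $\CMP$ and $\LDBA_\psi$ has state space $\StS\times Q$. At $(x,q)$, an input $u\in\IS(x)$ moves $x$ according to $T$ and lets the automaton read $\Lab(x)$. Each jump from $q$ is a further input, which changes $q$ and leaves $x$ fixed.\footnote{Jumps are optional, as in~\cite{Boz}. Read literally, the definition in~\cite{KS} makes a jump compulsory whenever one is available, which would force the automaton of Definition~\ref{def:ldba} to guess before reading any letter. Example~\ref{ex} covers both readings.}
The accepting set $\Acc^\otimes$ consists of the pairs $(x,q)$ for which the transition from $q$ on $\Lab(x)$ is accepting. We write $\CMP^\otimes_{\psi,\zeta}$ for the augmentation of the product with $B=\Acc^\otimes$.

Theorem~3 of~\cite{KS} asserts the upper bound in~\eqref{eq:ltl} below, together with
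\begin{equation}
\label{eq:false}
1-\inf_{\bar\rho}P^{\bar\rho}_{s,q_0}(\CMP^\otimes_{\neg\psi,\zeta}\models\lozenge\phi)\le\sup_\rho P_s^\rho(\CMP\models\psi).
\end{equation}
Here the minimising policy $\bar\rho$ also controls the jumps. It can therefore avoid $\phi$ by guessing badly, without satisfying $\psi$. The next example shows that no choice of LDBA prevents this. It uses the classical argument that $\lozenge\square p$ has no deterministic B\"uchi automaton~\cite{Lan}.

\begin{example}
\label{ex}
Let $\psi=\square\lozenge\neg p$ and take any LDBA for $\neg\psi=\lozenge\square p$. In each automaton state, fix one permitted move: either a particular jump or reading the next letter. This selects one run for each word.

Suppose the selected run were accepting on every word that is eventually constant $\{p\}$. Feed the automaton the letter $\{p\}$ until it takes an accepting transition, then one letter $\emptyset$, and repeat forever. Each round ends, by the supposition. The resulting word is accepted but violates $\lozenge\square p$, a contradiction. So on some word that is eventually constant $\{p\}$, the selected run takes only a finite number $k$ of accepting transitions.

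Let $\CMP$ be a finite deterministic chain with one input that generates this word. The right side of~\eqref{eq:false} is zero. The fixed moves form a positional policy on the product that avoids $\phi$ with probability $\zeta^k$. Thus the left side is at least $\zeta^k>0$, and~\eqref{eq:false} fails for every $\zeta\in(0,1)$.
\end{example}

The remedy is to separate inputs from jumps. A \emph{jump rule} $\sigma$ decides, as a function of the letters read so far, whether to take an available jump and which one. The policy $\rho\otimes\sigma$ on the product jumps according to $\sigma$. At all other steps it applies $\rho$ to the history of $\CMP$ with the jump step deleted.

\begin{lemma}
\label{lem:jump}
For every CMP $\CMP$, policy $\rho$ and LTL formula $\psi$,
\[
P_s^\rho(\CMP\models\psi)\le\sup_\sigma P_{s,q_0}^{\rho\otimes\sigma}(\CMP^\otimes_\psi\models\square\lozenge\Acc^\otimes).
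\]
\end{lemma}

The rule that proves this waits for a long time and then takes the most promising jump. The next lemma is classical. It is needed only if one wants to restrict the upper bound to positional policies.

\begin{lemma}
\label{lem:pos}
In a CMP with a fixed initial state, the supremum probability of reaching an absorbing state is the same over positional policies as over all policies.
\end{lemma}

\begin{theorem}
\label{thm:ltl}
For every CMP $\CMP$, LTL formula $\psi$, labelling $\Lab$ and state $s$,
\begin{equation}
\label{eq:ltl}
\begin{split}
1-\inf_\rho\sup_\sigma P_{s,q_0}^{\rho\otimes\sigma}(\CMP^\otimes_{\neg\psi,\zeta}\models\lozenge\phi)
&\le\sup_\rho P_s^\rho(\CMP\models\psi)\\
&\le\sup_{\bar\rho}P_{s,q_0}^{\bar\rho}(\CMP^\otimes_{\psi,\zeta}\models\lozenge\phi).
\end{split}
\end{equation}
Here $\rho$ ranges over any non-empty class of policies on $\CMP$, and $\bar\rho$ ranges over all policies or over the positional ones.
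\end{theorem}

\begin{remark}
If $\LDBA_{\neg\psi}$ is deterministic, there are no jumps and the automaton state is a function of the history of $\CMP$. Policies on the product are then policies on $\CMP$, and the positional ones have finite memory. In this case~\eqref{eq:ltl} yields the original bound~\eqref{eq:false}.
\end{remark}

\section{Future Work}
We obtained the convergence theorem of~\cite{KS} from a union bound on a fixed path, and the LTL bounds by postponing the guess of the automaton. Lemma~\ref{lem:jump} uses the particular shape of the automaton in Definition~\ref{def:ldba}. It would be useful to know whether it holds for every LDBA that is good for finite MDPs in the sense of~\cite{GFM}. The corrected lower bound is a min--max problem, and we have not studied how to learn its value.

\section{Appendix}
\subsection{Proof of the Convergence Theorem}

\begin{proof}[Theorem~\ref{thm:policy}]
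Draw a path $w$ of $\CMP$ from $P_s^\rho$. At each time $n$ toss a coin that shows heads with probability $1-\zeta$, independently of $w$ and of the other coins. Let $H$ be the event that heads appears at some time $n$ with $s_n\in B$. If it does, take the first such $n$ and replace all states after $s_n$ by $\phi$.

The coins carry no information about $w$. So, given the past and as long as $\phi$ has not been entered, the input is drawn from $\rho_n$, and the next state is $\phi$ with probability $(1-\zeta)\one_B(s_n)$ and is otherwise drawn from $T(\cdot\mid s_n,u_n)$. This is the definition of $\CMP_\zeta$, and hence $P(H)=P_s^\rho(\CMP_\zeta\models\lozenge\phi)$.

For fixed $w$, the event $H$ asks for heads in one of $N$ tosses. This has probability one if $N=\infty$, and at most $(1-\zeta)N$ otherwise, by the union bound. Thus
\[
0\le P(H\mid w)-\one_{\{N=\infty\}}\le(1-\zeta)N\one_{\{N<\infty\}}.
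\]
Taking expectations gives~\eqref{eq:main}.\hfill$\blacksquare$
\end{proof}

\begin{proof}[Theorem~\ref{thm:optimal}]
By~\eqref{eq:main}, the difference of the two probabilities lies in $[0,(1-\zeta)\tau_B^\ast]$ for every policy in the class. So does the difference of their suprema.\hfill$\blacksquare$
\end{proof}

\subsection{Proof of the LTL Bounds}

We use L\'evy's zero--one law~\cite[Section~14.2]{Wil}: if $\mathcal F_m$ is an increasing sequence of sigma-algebras and $G$ belongs to the sigma-algebra they generate, then $P(G\mid\mathcal F_m)\to\one_G$ almost surely. It is a familiar tool for infinite MDPs; see, e.g.,~\cite{KMST}. The comparison of two runs below is of the same kind as the one in the proof of~\cite[Theorem~2]{GFM}.

\begin{proof}[Lemma~\ref{lem:jump}]
Let $\mu$ be the law of the word $\Lab(s_0)\Lab(s_1)\cdots$ under $P_s^\rho$. Under any $\rho\otimes\sigma$, the automaton reads a word with law $\mu$, and visits to $\Acc^\otimes$ correspond to its accepting transitions. This settles the case of a deterministic automaton.

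For the automaton of Definition~\ref{def:ldba}, let $G(n,R)$ be the Borel set of words on which the jump to $(R,\emptyset)$ is available after $n$ letters and gives an accepting run. These countably many sets cover the words that satisfy $\psi$.

\emph{A successful jump can be postponed.}
Take a word in $G(n,R)$, and let $(R_t,C_t)$ be the state of its accepting run after $t\ge n$ letters. Fix $m\ge n$. The set $R_m$ is non-empty and is contained in the state that the automaton reaches after $m$ letters without jumping. So we may instead jump to $(R_m,\emptyset)$ at that point, obtaining a second run $(R_t,D_t)$ for $t\ge m$.

Consider any $t\ge m$ just after an accepting transition of the first run. Then $C_t=\emptyset\subseteq D_t$, and~\eqref{eq:update} preserves this inclusion while neither run takes an accepting transition. If the second run has taken none before the first run's next one, then at that step $R'=C'\subseteq D'\subseteq R'$, so it takes one too. There are infinitely many such $t$, and therefore the word lies in $G(m,R_m)$.

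\emph{A late jump can be chosen well.}
Let $\mathcal F_m$ be generated by the first $m$ letters and put
\[
f_m:=\max_{Y\subseteq V}\mu\big(G(m,Y)\mid\mathcal F_m\big).
\]
The rule that waits for $m$ letters and then jumps to $(Y,\emptyset)$ for a maximising $Y$, if that jump is available, has acceptance probability $\int f_m\,d\mu$. For fixed $(n,R)$ and $m\ge n$, the set $R_m$ depends only on the first $m$ letters. Postponing therefore gives $f_m\ge\mu(G(n,R)\mid\mathcal F_m)$. By L\'evy's law, $f_m\to1$ almost surely on each $G(n,R)$, and hence on their union. Fatou's lemma now yields $\liminf_m\int f_m\,d\mu\ge P_s^\rho(\CMP\models\psi)$.\hfill$\blacksquare$
\end{proof}

\begin{proof}[Lemma~\ref{lem:pos}]
This is the standard occupation measure argument; cf.~\cite{Bor}. Call the absorbing state $\phi$, and fix a policy $\rho$ and $\beta\in(0,1)$. Disintegrate the finite measure
\[
\sum_{n\ge0}\beta^nP_s^\rho(s_n\in dx,\,u_n\in du)=\nu(dx)\,\Cont(du\mid x).
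\]
The kernel $\Cont$ chooses valid inputs outside a $\nu$-null set. On that set replace it by $\rho_0$, so that $\Cont$ is a positional policy. Let $T_\Cont$ be the kernel on states that it induces. Then $\nu=\delta_s+\beta\nu T_\Cont$, and iterating gives $\nu=\sum_n\beta^n\delta_sT_\Cont^n$. Since $\phi$ is absorbing, for every $k$ we obtain
\[
\beta^kP_s^\rho(s_k=\phi)\le(1-\beta)\,\nu(\{\phi\})\le P_s^\Cont(\lozenge\phi).
\]
Bound the right side by the supremum over positional policies, let $\beta\uparrow1$, and then let $k\to\infty$.\hfill$\blacksquare$
\end{proof}

\begin{proof}[Theorem~\ref{thm:ltl}]
Lemma~\ref{lem:jump} and the left inequality of~\eqref{eq:main}, applied to the product, give
\[
P_s^\rho(\CMP\models\chi)\le\sup_\sigma P_{s,q_0}^{\rho\otimes\sigma}(\CMP^\otimes_{\chi,\zeta}\models\lozenge\phi)
\]
for every policy $\rho$ and formula $\chi$. For $\chi=\psi$, taking the supremum over $\rho$ gives the upper bound, and Lemma~\ref{lem:pos} allows $\bar\rho$ to be positional. For $\chi=\neg\psi$, subtracting both sides from one and taking the supremum over $\rho$ gives the lower bound.\hfill$\blacksquare$
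\end{proof}

\end{document}
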